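# A short proof of Kolen's formula for the p-median problem with mutual communication on a tree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kolen expressed the optimum value of the p-median problem with mutual communication on a tree, with nonnegative weights and edge lengths, as a sum over the edges of length times minimum cut capacity.

We derive this formula from one exchange inequality. The proof uses no induction on the tree, no submodularity and no uncrossing of cuts. It also shows, rather than assumes, that there is an optimal solution at the vertices.

KEY WORDS & PHRASES: *multifacility location, tree, minimum cut, exchange argument.*

## 1. INTRODUCTION

Consider a tree $T=(V,E)$ on the vertices $v_1,\dots,v_n$, in which every edge $e$ is a segment of length $\ell(e)\ge 0$. Write $d$ for the distance between points of $T$, whether they are vertices or lie inside edges. Put $P=\{1,\dots,p\}$, and fix weights $\alpha_{ij}\ge0$ and $\beta_{jk}=\beta_{kj}\ge 0$ for $1\le i\le n$ and $j,k\in P$.

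In the p-median problem with mutual communication one chooses points $x_1,\dots,x_p$ of $T$ so as to minimize

$$F(x)=\sum_{i=1}^n\sum_{j\in P}\alpha_{ij}\,d(v_i,x_j)+\frac12\sum_{j\in P}\sum_{k\in P}\beta_{jk}\,d(x_j,x_k).$$

The vertices stand for existing facilities, the points $x_j$ for the sites of new ones, and the weights for the traffic between them.

PICARD & RATLIFF [10] solved the rectilinear version by minimum cuts, showed that its solution depends only on the weights and the order of the existing facilities, and noted that their results extend to trees. KOLEN [7, Theorem 1] proved that the optimum value on a tree is obtained by minimizing the traffic over each edge separately. The cut approach was extended to median spaces by CHEPOI [1], and accelerated by FELZENSZWALB, PAP, TARDOS & ZABIH [2].

The difficulty in Kolen's theorem is to attain all these separate minima with one choice of sites. Kolen proves a nesting lemma for the minimum cuts of two edges, and then carries out an induction on the tree with modified weights. The shortest earlier argument known to us is the standard uncrossing proof (compare KARZANOV [6] for median metrics). After an easy lower bound, it has three steps: prove that cut capacity is submodular; use this to select minimum cuts that are pairwise nested or disjoint; and construct sites from that family of cuts.

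In Section 2 we keep the lower bound and replace these three steps by a single inequality. It is checked for one pair of facilities at a time, with about the effort of the first step alone. It shows that vertex sites which are optimal for unit edge lengths already minimize the traffic over every edge. We therefore never compare the cuts of two edges, break ties, or construct sites from cuts. In Section 3 we deduce the correctness of Kolen's algorithm.

Several ingredients are old. The lower bound is the usual decomposition of a tree metric into cuts. Unit lengths are suggested by the independence of the lengths observed in [7] and [10]. Shifting a group of facilities by one step is the basic move of descent methods for these problems; see JUEL & LOVE [4], KOLEN [8], KOLMOGOROV [9] and HIRAI [3]. Our contribution is Lemma 1, which compares one such shift directly with an arbitrary competing cut. We have not seen it elsewhere.

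## 2. A FORMULA FOR THE OPTIMUM VALUE

Fix an order for the two ends of each edge. Removing the edge $e=(v_s,v_t)$ leaves subtrees $T_s\ni v_s$ and $T_t\ni v_t$. If the new facilities in $X\subseteq P$ lie in $T_s$ and those in $\bar X=P\setminus X$ lie in $T_t$, then the traffic over $e$ is

$$W_e(X)=\sum_{j\in X}\sum_{v_i\in T_t}\alpha_{ij}+\sum_{j\in\bar X}\sum_{v_i\in T_s}\alpha_{ij}+\sum_{j\in X}\sum_{k\in\bar X}\beta_{jk}.$$

We call $x=(x_1,\dots,x_p)\in T^p$ a *placement*, and a *vertex placement* if every $x_j$ is a vertex.

**THEOREM 1** (KOLEN [7]). *For nonnegative weights and edge lengths,*

$$\min_{x\in T^p}F(x)=\sum_{e\in E}\ell(e)\min_{X\subseteq P}W_e(X).$$

*The minimum on the left is attained by a vertex placement that does not depend on the lengths.*

It is convenient to treat all facilities alike. Index them by $V\cup P$, with $x_v=v$ for $v\in V$. Give each unordered pair $\{a,b\}$ of distinct facilities a weight $w_{ab}$, equal to $\alpha_{ij}$ for $\{v_i,j\}$, to $\beta_{jk}$ for $\{j,k\}$, and to $0$ for two vertices. Let $\delta_{e,X}(a,b)$ be $1$ if exactly one of $a,b$ belongs to $V(T_s)\cup X$, and $0$ otherwise. Then

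$$F(x)=\sum_{\{a,b\}}w_{ab}\,d(x_a,x_b),\qquad W_e(X)=\sum_{\{a,b\}}w_{ab}\,\delta_{e,X}(a,b).$$

Let $h(u,v)$ be the number of edges on the path between the vertices $u$ and $v$. For a vertex placement $x$, put

$$H(x)=\sum_{\{a,b\}}w_{ab}\,h(x_a,x_b),\qquad X_e(x)=\{j\in P: x_j\in T_s\}.$$

Thus $H$ is the objective function for unit lengths.

Finally, given an edge $e$, let $\sigma(u)$ be the vertex that follows $u$ on the path from $u$ to the end of $e$ in the other subtree. So $\sigma$ interchanges the ends of $e$, and takes every other vertex one step towards $e$. The theorem rests on the following lemma.

**LEMMA 1.** *Let $x$ be a vertex placement, $e$ an edge, $X=X_e(x)$ and $Y\subseteq P$. Form $y$ from $x$ by moving each facility $j$ in the symmetric difference of $X$ and $Y$ from $x_j$ to $\sigma(x_j)$. Then*

$$H(y)-H(x)\le W_e(Y)-W_e(X).$$

**PROOF.** Any two adjacent vertices can be named $u,v$ so that $v=\sigma(u)$. Their images $v$ and $\sigma(v)$ are again adjacent. Hence $\sigma$ maps a path to a walk with the same number of edges, and so does not increase $h$.

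As the weights are nonnegative, it suffices to show for each pair $\{a,b\}$ that

$$h(y_a,y_b)-h(x_a,x_b)\le\delta_{e,Y}(a,b)-\delta_{e,X}(a,b).$$

If both facilities move, or neither does, then the right side is $0$ and the left side is at most $0$. Suppose that only one moves, say $a$, so that $\delta_{e,Y}(a,b)=1-\delta_{e,X}(a,b)$.

- If $x_a$ and $x_b$ are on the same side of $e$, the right side is $1$. The left side is at most $1$, since $a$ moves along one edge.
- If they are on opposite sides, the right side is $-1$. The path from $x_a$ to $x_b$ crosses $e$, so its second vertex is $\sigma(x_a)$, and the left side is also $-1$. Q.E.D.

**PROOF OF THEOREM 1.** Let $x$ be any placement. For a point $z$ inside an edge $e=(v_s,v_t)$, other than $x_1,\dots,x_p$, let $X_z$ be the set of new facilities on the same side of $z$ as $v_s$. The path from $x_a$ to $x_b$ passes through $z$ exactly when $\delta_{e,X_z}(a,b)=1$. Adding up the weighted lengths of these paths gives

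$$F(x)=\sum_{e\in E}\int_e W_e(X_z)\,dz\ \ge\ \sum_{e\in E}\ell(e)\min_{X\subseteq P}W_e(X).\tag{2.1}$$

Here the integrands are step functions, and edges of length zero contribute nothing.

Now choose $x$ to minimize $H$ among the finitely many vertex placements. For every edge $e$ and every $Y\subseteq P$, Lemma 1 gives

$$0\le H(y)-H(x)\le W_e(Y)-W_e(X_e(x)).$$

So $X_e(x)$ minimizes $W_e$. Since $X_z=X_e(x)$ for all $z$ inside $e$, equality holds in (2.1). The choice of $x$ did not involve $\ell$. Q.E.D.

The same move allows us to prescribe the minimizing set on any one edge.

**COROLLARY 1.** *If $e$ is an edge and $Y$ minimizes $W_e$, then some vertex placement $x$ with $X_e(x)=Y$ minimizes $F$.*

**PROOF.** Start with a minimizer of $H$, and apply the move of Lemma 1 repeatedly with this $e$ and $Y$. Since $Y$ minimizes $W_e$, no move increases $H$. A facility on the side of $e$ prescribed by $Y$ stays where it is, and every other facility advances until it has crossed $e$. After at most $n-1$ moves we have a minimizer $x$ of $H$ with $X_e(x)=Y$. By the proof of Theorem 1, every minimizer of $H$ minimizes $F$. Q.E.D.

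## 3. KOLEN'S POLYNOMIAL-TIME ALGORITHM

For completeness we recover the reduction in [7, Corollary 1] and the algorithm based on it. Suppose that $v_1$ is a leaf, that $e=(v_1,v_2)$ is its edge, and that $Y$ minimizes $W_e$. By our Corollary 1, we may confine ourselves to placements with the facilities of $Y$ at $v_1$ and those of $\bar Y$ in $T_2$. For these placements $d(v_1,x_j)=\ell(e)+d(v_2,x_j)$ whenever $j\in\bar Y$. Up to an additive constant, $F$ is therefore the objective function for placing $\bar Y$ on $T_2$, with $\alpha_{2j}$ replaced by

$$\hat\alpha_{2j}=\alpha_{2j}+\alpha_{1j}+\sum_{k\in Y}\beta_{jk}\qquad(j\in\bar Y)\tag{3.1}$$

and the other weights unchanged.

The set $Y$ is found by the construction of PICARD & RATLIFF [10]. Take an undirected network with a source, a sink and a node for each new facility. Join $j$ to the source with capacity $\alpha_{1j}$, to the sink with capacity $\sum_{v_i\in T_2}\alpha_{ij}$, and to each $k\ne j$ with capacity $\beta_{jk}$. The cut with $X$ on the source side has capacity $W_e(X)$. In a network with $m$ nodes, a maximum flow, and hence a minimum cut, can be computed in $O(m^3)$ arithmetic operations (KARZANOV [5]).

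**ALGORITHM** (KOLEN [7]).

1. If only one vertex is left, put all unplaced facilities there and stop.
2. Call some leaf $v_1$ and its neighbour $v_2$. Compute a minimum cut $Y$ in the network above, formed from the unplaced facilities.
3. Put the facilities of $Y$ at $v_1$, update the weights by (3.1), remove $v_1$, and return to step 1.

By the reduction, the resulting placement is optimal. If the totals $\sum_i\alpha_{ij}$ are kept up to date, each of the $n-1$ rounds takes $O(p^2)$ operations besides its minimum cut. The whole computation thus takes $O(np^3)$ operations, as in [7].
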